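# A Sharp Decay Criterion for the Fast Solution of Variational Inequalities and Common Fixed Point Problems with Asymptotically Nonexpansive Mappings in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a compact convex subset of $\mathbb R^d$, with $d\ge2$ fixed, we seek a solution of a Hölder continuous pseudo-monotone variational inequality that is also fixed by finitely many nonexpansive mappings and by a mapping $T$ with $\operatorname{Lip}(T^n)\le1+\psi_n$. The sequence $\psi_n\downarrow0$ is given, and a common solution is assumed to exist. We prove that residual $\varepsilon$ can be guaranteed with $(\log\frac1\varepsilon)^{O(1)}$ exact evaluations if and only if $\psi_n\le\exp(-(\log n)^c)$ for some $c>0$ and all large $n$. It can be guaranteed with $\varepsilon^{-o(1)}$ evaluations if and only if $\psi_n$ decays faster than every power of $1/\log n$. Both criteria hold for deterministic and for randomized methods. The fixed point problem for $T$ alone has a different threshold: if $\psi_n=(\log(n+1))^{-a}$, its deterministic complexity is polylogarithmic for $a>2$ and at least a power of $1/\varepsilon$ for $0<a<1$.

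**Keywords:** pseudo-monotone variational inequality; common fixed point problem; asymptotically nonexpansive mapping; evaluation complexity; cutting-plane method

**MSC:** 47H09; 47H10; 47J25; 65K15; 68Q25

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. Following Goebel and Kirk [1], we call $T:C\to C$ asymptotically nonexpansive if
$$\|T^nx-T^ny\|\le(1+\psi_n)\|x-y\|\qquad\forall n\ge1,\ x,y\in C,\tag{1}$$
where $0\le\psi_n\to0$. Passing to $\sup_{k\ge n}\psi_k$, we take $\{\psi_n\}$ nonincreasing.

For $A:C\to H$, the variational inequality problem (VIP) asks for $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Its solution set is $\mathrm{VI}(C,A)$. Coupling it with the common fixed point problem (CFPP) for $T_0=T$ and nonexpansive mappings $T_1,\dots,T_N:C\to C$ leads to the solution set and residual
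$$\Omega=\mathrm{VI}(C,A)\cap\bigcap_{i=0}^N\mathrm{Fix}(T_i),\qquad \operatorname{res}(x)=\max\Big\{\|x-P_C(x-Ax)\|,\ \max_{0\le i\le N}\|x-T_ix\|\Big\}.$$

Standard tools for the VIP are the extragradient method [2], its subgradient version [3], and methods that find a separating half-space by a line search [4,5]. Ceng, Shehu and Yao [6] combined the last approach with Mann and viscosity steps:
$$\begin{cases}w_n=(1-\sigma_n)u_n+\sigma_nT^nu_n,\\ u_{n+1}=\alpha_nf(u_n)+\beta_nu_n+\gamma_nT_nP_{D_n}w_n.\end{cases}\tag{2}$$
Here $f$ is a contraction, $T_n$ runs cyclically through $T_1,\dots,T_N$, and $D_n$ is the part of $C$ in a half-space found by an Armijo search. Their theorem asserts that $u_n\to u^*=P_\Omega f(u^*)$ for pseudo-monotone, uniformly continuous $A$. Its hypotheses include $\psi_n/\alpha_n\to0$ and $T^nu_n-T^{n+1}u_n\to0$. It gives no bound on the work, and step $n$ alone evaluates $T$ about $n$ times. For $T$ alone, under Schu's condition $\sum\psi_n<\infty$ [7], Kohlenbach and Leuştean [8] bounded the number of Mann steps by a quadratic in $1/\varepsilon$.

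In fixed dimension much faster methods are conceivable. Cutting planes need only $O(\log\frac1\varepsilon)$ evaluations for a nonexpansive mapping [9,10], and polylogarithmically many for a Lipschitz VIP with a Minty solution [11]. General Lipschitz mappings, however, require a power of $1/\varepsilon$ evaluations already in the plane [12,13]. Diakonikolas [14] asked what lies between the nonexpansive and the expansive regimes. We determine, for every sequence $\{\psi_n\}$, whether the problem of [6] has polylogarithmic or subpolynomial complexity.

Fix $d\ge2$, $N\ge0$, $M\ge1$, $\nu\in(0,1]$ and $\{\psi_n\}$. An *instance* consists of $C\subset[-1,1]^d$ and mappings as above such that $\Omega\ne\emptyset$, $A$ is pseudo-monotone, and
$$\|Ax\|\le M,\qquad\|Ax-Ay\|\le M\|x-y\|^\nu\qquad\forall x,y\in C.$$
A method knows the fixed data. It may evaluate $P_C$ anywhere, and $A,T_0,\dots,T_N$ on $C$. Evaluations are exact, and other computations are free. Let $\operatorname{Comp}(\varepsilon)$ be the least number of evaluations with which a deterministic method finds $x\in C$ with $\operatorname{res}(x)\le\varepsilon$ for every instance. Define $\operatorname{Comp}^{\rm ran}(\varepsilon)$ likewise for randomized methods that succeed on each instance with probability at least $1/2$. For $0<t<1$, put
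$$n_\psi(t)=\min\{n\ge1:\psi_n\le t\},\qquad\Lambda(t)=\log\frac{n_\psi(t)}t.$$

Using (1) with an error of at most $t$ means computing a power of $T$ that costs $n_\psi(t)$ evaluations. We show that the true cost is governed by the *logarithm* of this number. If
$$\sum_{n\ge1}\frac{\sqrt{\psi_n}}n<\infty,\tag{D}$$
then, for small $\varepsilon$ and constants $c,K>0$ depending only on the fixed data,
$$c\min\{\Lambda(4\sqrt\varepsilon),\varepsilon^{-1/2}\}\le\operatorname{Comp}^{\rm ran}(\varepsilon)\le\operatorname{Comp}(\varepsilon)\le K\Lambda(\varepsilon^{11/\nu})^{3d+1}.\tag{3}$$
The lower bound does not need (D). These bounds yield the two necessary and sufficient conditions of Theorem 4, our main result. The algorithm behind the upper bound uses only powers of $T$ of bounded order, and its outputs converge to the point $u^*$ sought by (2).

The threshold comes from the coupling. For $\psi_n=(\log(n+1))^{-3}$, every constituent problem has polylogarithmic complexity, but the common problem requires a power of $1/\varepsilon$ evaluations.

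Section 2 lists the known facts that we use. Section 3 contains the algorithms, the lower bounds and the classification. Section 4 treats particular classes of mappings and decay rates.

## 2. Preliminaries

A mapping $A$ is pseudo-monotone on $C$ if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$. We write $\mathbb B(x,r)$ for a closed ball and $\mathbb B=\mathbb B(0,1)$. A box is a product of compact intervals, possibly degenerate. The following facts are standard.

(a) If $x\in C$ and $r=x-P_C(x-Ax)$, then $\langle Ax,r\rangle\ge\|r\|^2$.

(b) If $A$ is pseudo-monotone and $p\in\mathrm{VI}(C,A)$, then $\langle Ax,p-x\rangle\le0$ for all $x\in C$.

(c) If $A$ is also continuous, then $\Omega$ is closed and convex (see [1] for $\mathrm{Fix}(T)$). If $\Omega\ne\emptyset$ and $f:C\to C$ is a contraction, there is a unique $u^*\in\Omega$ with $\langle u^*-f(u^*),u^*-p\rangle\le0$ for all $p\in\Omega$.

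(d) A square integrable random vector $Z$ satisfies $\mathbb E\|Z-v\|^2=\|\mathbb EZ-v\|^2+\operatorname{Var}Z$. Variances of independent vectors add.

**Lemma 1** (see [15]). *Let $Q\subset\mathbb R^d$ be nonempty, compact and convex, and let $E(x)\subset Q$ be closed for each $x\in Q$. If $\operatorname{conv}\{x_1,\dots,x_k\}\subset\bigcup_iE(x_i)$ for every finite subset of $Q$, then $\bigcap_{x\in Q}E(x)\neq\emptyset$.*

**Lemma 2** (see [12,13]). *There is $c_0>0$ with the following property for all small $t>0$. A deterministic method that finds $x$ with $\|x-\phi(x)\|\le t$ for every $3$-Lipschitz self-mapping $\phi$ of $[-\frac14,\frac14]^2$ needs at least $c_0/t$ evaluations in the worst case.*

## 3. Our Contributions

We extend $T$ to $H$ as $T\circ P_C$. This preserves (1) and the fixed points. Put
$$L=1+\psi_1,\qquad\psi_0=\psi_1,\qquad F_\delta=\{x\in H:\|x-Tx\|\le\delta\}.$$
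Condition (D) is assumed up to the end of the proof of Theorem 2. Lemmas 3 and 4 and Theorem 1 hold in every Hilbert space.

For $j\ge0$, let $X_j$ be geometric with mean $a=2^j$, that is, $\mathbb P(X_j=i)=a^i/(a+1)^{i+1}$ for $i\ge0$. Define
$$S_jx=\mathbb E\,T^{X_j}x,\qquad B_j=2^{-j}(I-S_j),\qquad\tau_j=2L\big(\psi_{\lceil2^{j/2}\rceil}+2^{-j/2}\big)^{1/2},\qquad s_m=\sum_{j\ge m}\tau_j.$$
All moments below are finite, because
$$\|x-T^ix\|\le iL\|x-Tx\|.\tag{4}$$
The numbers $\tau_j$ decrease, and $s_m\to0$ by (D) and Cauchy condensation.

Let $n=2^j$. If a random integer $Z\ge0$ takes each value with probability at most $2/n$, then $\mathbb P(Z<\lceil\sqrt n\rceil)\le4/\sqrt n$, so
$$\mathbb E(1+\psi_Z)^2\le1+2L\psi_{\lceil\sqrt n\rceil}+4L^2/\sqrt n\le1+\tau_j^2.\tag{5}$$
In particular, $S_j$ is $(1+\tau_j^2)$-Lipschitz, and therefore
$$\langle B_jx-B_jy,x-y\rangle\ge-2^{-j}\tau_j^2\|x-y\|^2.\tag{6}$$
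Moreover, for $\mu>2^{-j}\tau_j^2$ and all $z,u\in H$, the equation
$$B_jy+\mu(y-z)=u\tag{7}$$
has a solution, since $y\mapsto(S_jy+n\mu z+nu)/(1+n\mu)$ is a contraction.

**Lemma 3.** *Let $n=2^j$ and $\tau_j\le1/100$.*

*(i) For all $x$, $\|B_jx\|\le L\|x-Tx\|$ and $\|x-Tx\|\le5n^{3/2}\|B_jx\|$.*

*(ii) If $\{i,k\}=\{j,j+1\}$, $u=B_ix$ and $w=B_ky$, then*
$$\langle w-u,y-x\rangle\ge-4n\|u\|\|w\|-\frac{3\tau_j^2}n\|y-x\|^2.$$

**Proof.** Let $X,Y$ be independent geometric variables with means $a,b\in\{n,2n\}$. Put $Z=\min\{X,Y\}$, $\sigma=a+b+1$ and $\eta=\tau_j^2$. Factoring the joint law shows that $(X-Z,Y-Z)$ is independent of $Z$. It takes each value $(l,l')$ with $\min\{l,l'\}=0$ with probability $\sigma^{-1}(\frac a{a+1})^l(\frac b{b+1})^{l'}$. Apply (1) to $T^Z$ and use (5). This gives
$$(1-\eta)\sigma\,\mathbb E\|T^Xy-T^Yx\|^2\le(a+1)\mathbb E\|T^Xy-x\|^2+(b+1)\mathbb E\|y-T^Yx\|^2-\|y-x\|^2.\tag{8}$$

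(i) The first bound follows from (4). For the second, take $a=b=n$ and $y=x$, and put $u=B_jx$ and $v=\operatorname{Var}T^Xx$. Then (8) reads
$$(1-\eta)(2n+1)v\le(n+1)(n^2\|u\|^2+v).$$
Hence $v\le4n^2\|u\|^2$ and $\mathbb E\|T^Xx-x\|^2\le5n^2\|u\|^2$. Now use $\mathbb P(X=1)\ge1/(4n)$.

(ii) Take $a=2^k$, $b=2^i$ and $\Delta=y-x$. Expand (8) by fact (d). Since $(1-\eta)\sigma\ge\max\{a,b\}+1$, the variances can be dropped:
$$(1-\eta)\sigma\|\Delta-aw+bu\|^2\le(a+1)\|\Delta-aw\|^2+(b+1)\|\Delta+bu\|^2-\|\Delta\|^2.$$
Expand the squares and divide by $ab=2n^2$. As $\sigma\le4n$, we obtain
$$\begin{aligned}-2\langle\Delta,w-u\rangle+a\|w\|^2+b\|u\|^2-2\sigma\langle w,u\rangle&\le\frac{2\eta}n\|\Delta-aw+bu\|^2\\&\le\frac{6\eta}n\|\Delta\|^2+12\eta\big(a\|w\|^2+b\|u\|^2\big).\end{aligned}$$
The claim follows because $12\eta\le1$. □

The next lemma compares the graphs of the mappings $B_j$. Its single step is modelled on the Brøndsted–Rockafellar property of enlargements of monotone operators [16].

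**Lemma 4.** *Let $s_m\le1/100$, $k>m$ and $\{i,i'\}=\{m,k\}$. For every $x\in H$ there is $x'\in H$ with*
$$\|B_{i'}x'-B_ix\|\le20s_m\|B_ix\|,\qquad\|x'-x\|\le\frac{5\cdot2^k}{\tau_{k-1}}\|B_ix\|.$$

**Proof.** First consider adjacent indices $\{l,l'\}=\{j,j+1\}$ with $j\ge m$. Put $n=2^j$, $u=B_lx$ and $\mu=4\tau_j^2/n$. By (7), there is $y$ such that $w=B_{l'}y$ satisfies $w-u=-\mu(y-x)$. Lemma 3(ii) gives $\mu\|y-x\|^2\le16n\|u\|\|w\|$. Thus $e=\|w-u\|$ satisfies
$$e\le8\tau_j\sqrt{\|u\|(\|u\|+e)}\le8\tau_j(\|u\|+e/2).$$
Consequently $e\le10\tau_j\|u\|$ and $\|y-x\|=e/\mu\le\frac52\,2^j\|u\|/\tau_j$.

Now pass from $i$ to $i'$ one index at a time. The norms of the successive values grow by a total factor of at most $\exp(10s_m)<2$. Summing the two estimates over $m\le j<k$ proves the lemma. □

**Theorem 1.** *Let $H$ be any real Hilbert space, assume (1) and (D), and let $0<\theta\le1$. There are an integer $l$ and positive numbers $c_1,\dots,c_l,K$, depending only on $\theta$ and $\{\psi_n\}$, such that $G=\sum_{i=1}^lc_i(I-T^i)$ satisfies, for all $x,y\in H$,*
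$$K^{-1}\|x-Tx\|\le\|Gx\|\le K\|x-Tx\|,\tag{9}$$
$$\langle Gx-Gy,x-y\rangle\ge-\theta(\|Gx\|+\|Gy\|)\|x-y\|.\tag{10}$$

**Proof.** Choose $m$ with $26\sqrt{s_m}\le\theta/4$.

**Step 1.** We prove (10) for $B_m$, with $\theta/4$ in place of $\theta$. Put $R=\|x-y\|$ and $U=\|B_mx\|+\|B_my\|$. We may assume $RU>0$. Let $k\ge m$ be the least index with $2^kU\ge\tau_k^{3/2}R$.

If $k=m$, put $x'=x$ and $y'=y$. Otherwise, obtain $x',y'$ from Lemma 4. By the minimality of $k$, in both cases
$$e:=\|x'-x\|+\|y'-y\|\le10\sqrt{s_m}\,R\le R.$$
Lemma 4 and (6) now give
$$\begin{aligned}\langle B_mx-B_my,x-y\rangle&\ge\langle B_kx'-B_ky',x'-y'\rangle-2Ue-20s_mUR\\&\ge-4\cdot2^{-k}\tau_k^2R^2-22\sqrt{s_m}\,UR\ \ge\ -26\sqrt{s_m}\,UR.\end{aligned}$$

**Step 2.** Put $Gx=2^{-m}\mathbb E[(x-T^{X_m}x)\mathbf 1_{\{X_m\le l\}}]$. By (4) and Lemma 3(i), a sufficiently large $l$ gives $\|Gx-B_mx\|\le\frac\theta4\|B_mx\|$ for all $x$. This proves (9). It also gives $\|B_mx\|\le2\|Gx\|$, so (10) follows from Step 1. □

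From now on, $H=\mathbb R^d$ and $C\subset[-1,1]^d$. Put
$$\gamma_k=\frac{70^{k-d}}{16\sqrt d}\quad(0\le k\le d),\qquad\theta'=\frac{\gamma_0}{\sqrt d},\qquad\beta=\frac{\theta'}{2d},\qquad\theta=\frac{\theta'\beta^d}{4d+4},$$
and fix the Lipschitz mapping $G$ given by Theorem 1 for this $\theta$.

**Lemma 5.** *Every box $Q$ contains a point $y$ such that*
$$\langle Gx,y-x\rangle\le\gamma_0\|Gx\|_1\|y-x\|_\infty\qquad\forall x\in Q.\tag{11}$$

**Proof.** It suffices to check the hypothesis of Lemma 1 for
$$E(x)=\{y\in Q:\langle Gx,y-x\rangle\le\theta'\|Gx\|\|y-x\|\}.$$
Suppose that it fails. By Carathéodory's theorem, there are a point $y$ and at most $d+1$ points $x_i$ such that, with $v_i=x_i-y$, $u_i=Gx_i$ and some $\mu_i>0$,
$$\sum\mu_iv_i=0,\qquad\langle u_i,v_i\rangle<-\theta'\|u_i\|\|v_i\|.$$
Scale the weights so that the largest of the numbers $t_i=\mu_i\|v_i\|$ is $1$. For some $k\in\{0,\dots,d\}$, no $t_i$ lies in $[\beta^{k+1},\beta^k)$.

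Keep only the indices with $t_i\ge\beta^k$. For these, put $\mu=\sum\mu_i$ and $s=\max\|u_i\|>0$, and note that $\|\sum\mu_iv_i\|\le d\beta^{k+1}$. By (10),
$$\begin{aligned}-2(d+1)\theta s\mu&\le\tfrac12\sum_{i,j}\mu_i\mu_j\langle u_i-u_j,v_i-v_j\rangle=\mu\sum\mu_i\langle u_i,v_i\rangle-\Big\langle\sum\mu_iu_i,\sum\mu_iv_i\Big\rangle\\&<-\mu s\theta'\beta^k+\mu sd\beta^{k+1}\le-\tfrac12\mu s\theta'\beta^d.\end{aligned}$$
This contradicts the choice of $\theta$. □

We use Lemma 5 in a nested bisection. Recursion on the dimension is classical for mappings that are nonexpansive in the maximum norm [17].

---

**Algorithm 1** ($\operatorname{Bisect}(Q,r)$).

**Initialization:** One tolerance $\delta>0$ is used in all recursive calls. The input is a box $Q$ with sides at most $r$ and a list of $k$ free coordinates. The other coordinates are constant on $Q$.

If $k=0$, evaluate $G$ at the only point $x$ of $Q$. If $\|Gx\|\le\delta$, abort all calls and output $x$; otherwise, return $x$. If $k\ge1$, pick $c\in Q$ and put $\ell=r$.

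**Iterative Steps:**

*Step 1.* Put $Q'=\{z\in Q:\|z-c\|_\infty\le2\ell\}$. For each free $i$, compute $x^i=\operatorname{Bisect}(\{z\in Q':z_i=c_i\},4\ell)$, with $i$ no longer free.

*Step 2.* Return $x=x^i$ if, for some $i$, this point satisfies
$$\langle Gx,x-z\rangle\le\gamma_kr\|Gx\|_1\qquad\forall z\in Q.\tag{12}$$

*Step 3.* For each free $i$, replace $c_i$ by $c_i-\frac\ell4\operatorname{sign}(Gx^i)_i$. Then replace $c$ by $P_Qc$ and $\ell$ by $3\ell/4$, and go to Step 1.

---

Write $\operatorname{Loc}(c,r,\delta)$ for the result of $\operatorname{Bisect}(c+[-2r,2r]^d,4r)$ with all coordinates free.

**Lemma 6.** *There is $K=K(d,\psi)$ with the following property. For $0<r\le\sqrt d$ and $0<\delta\le1/2$, the point $x=\operatorname{Loc}(c,r,\delta)$ is computed with at most $K\log^d\frac1\delta$ evaluations and satisfies $\|x-c\|\le Kr$. If $F_\delta\cap\mathbb B(c,r)\ne\emptyset$, then $x\in F_{K\delta}$.*

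**Proof.** Every call that returns a point satisfies (12), trivially so for $k=0$. Consider a call with $k\ge1$, and let $y\in Q$ satisfy (11).

**Step 1.** We show that $\|y-c\|_\infty\le\ell$ throughout. This holds initially. Assume it at the start of a round, and put $\gamma=\gamma_{k-1}$, $x=x^i$ and $g=Gx/\|Gx\|_1$. The guarantee of the recursive call and (11) give
$$\langle g,x-z\rangle\le4\gamma\ell+g_i(c_i-z_i)\quad\forall z\in Q',\qquad\langle g,y-x\rangle\le3\gamma\ell.\tag{13}$$

Suppose that $|g_i|\le14\gamma$. Then $\langle g,x-z\rangle\le32\gamma\ell$ and $\langle g,y-z\rangle\le35\gamma\ell$ for $z\in Q'$. For $z\in Q$, the point $y+\frac\ell r(z-y)$ lies in $Q'$, so $\langle g,y-z\rangle\le35\gamma r$. As $y\in Q'$, we get $\langle g,x-z\rangle\le67\gamma r$, and the call returns.

Hence $|g_i|>14\gamma$ whenever the centre is updated. Taking $z=y$ in (13) gives $g_i(y_i-c_i)\le7\gamma\ell$, so $\operatorname{sign}(g_i)(y_i-c_i)\in[-\ell,\ell/2]$. The update therefore preserves the claim.

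**Step 2.** We bound the number of rounds. Apply (11) at $y+t(z-y)$ and let $t\downarrow0$. This yields $\langle Gy,y-z\rangle\le\gamma_0r\|Gy\|_1$ for $z\in Q$.

Once $\ell$ is at most a small constant times $\min\{r,\delta\}$, every $x\in Q'$ with $\|Gx\|>\delta$ satisfies $\|x-y\|_\infty\le\gamma_0r$ and $\|Gx-Gy\|_1\le\gamma_0\|Gx\|_1$. Then
$$\langle Gx,x-z\rangle=\langle Gx,x-y\rangle+\langle Gx-Gy,y-z\rangle+\langle Gy,y-z\rangle\le4\gamma_0r\|Gx\|_1,$$
so (12) holds. All side bounds in the recursion are at most $4^{d+1}\sqrt d$. Thus every call has $O(\log\frac1\delta)$ rounds, and the total cost is $O(\log^d\frac1\delta)$.

**Step 3.** Now let $c,r$ be the arguments of $\operatorname{Loc}$. The output $x$ lies in the initial cube. If the computation was aborted, then $x\in F_{K\delta}$ by (9). Otherwise, let $v\in F_\delta\cap\mathbb B(c,r)$. Taking $z=v-rGx/\|Gx\|$ in (12) and using (10), we find
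$$-\tfrac34r\|Gx\|\ge\langle Gx,x-v\rangle\ge-3\sqrt d\,r\,(\theta\|Gx\|+2\|Gv\|).$$
Hence $\|Gx\|\le12\sqrt d\,\|Gv\|$, and (9) completes the proof. □

The error in (10) is a fixed angle. Thus $G$ does not provide valid cuts for $\mathrm{Fix}(T)$, which may meet the other solution sets at a much smaller angle. We instead use $\operatorname{Loc}$ as an approximate membership test. This requires the sets $F_\delta$ to be nearly convex, with a loss that is only linear in $\delta$.

**Lemma 7.** *There is $K=K(d,\psi)$ such that, for $0<\xi\le1$ and $0<\delta\le\exp(-K\Lambda(\xi^4/K))$,*
$$\operatorname{conv}F_\delta\subset F_{K\delta/\xi}+\xi\mathbb B.$$

**Proof.** Fix $m$ with $s_m\le1/100$. Put $D=2\sqrt d+2+L$ and $t=\xi/(22D)$. Let $j\ge m$ be the least index with $\tau_j\le t^2$. The definition of $\tau_j$ gives $j\le m+1+3\Lambda(t^4/(8L^2))$. For large $K$, the hypothesis therefore implies $\delta<4^{-j}\le2^{-j}\tau_j^2$.

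Let $k\ge m$ be the least index with $2^{-k}\tau_k^2\le\delta$. Then $k>j$, and so
$$\tau_{k-1}\le t^2,\qquad2^k\delta<2\tau_{k-1}^2.\tag{14}$$

Let $z=\sum\lambda_ix_i$ be a convex combination of points of $F_\delta$. By (7), there is $y$ with $B_ky=\delta t^{-2}(z-y)$. Put $e=\|y-z\|$. Apply (6) to the pairs $y,x_i$ and average. Since $\|B_kx_i\|\le L\delta$ and $F_\delta\subset C+\mathbb B$,
$$\delta t^{-2}e^2\le\delta\sum\lambda_i\big(L\|y-x_i\|+\|y-x_i\|^2\big)\le\delta(e+D)^2.$$
Thus $e\le2Dt$ and $\|B_ky\|\le2D\delta/t$. Lemma 4 and (14) provide $y'$ with
$$\|B_my'\|\le\frac{4D\delta}t,\qquad\|y'-y\|\le\frac{20D\tau_{k-1}}t\le20Dt.$$
So $\|y'-z\|\le\xi$, and $y'\in F_{K\delta/\xi}$ by Lemma 3(i). □

We turn to the common problem. Assume that:

- $T_1,\dots,T_N$ are nonexpansive, $f:C\to C$ is a contraction with constant $\varrho<1$, and $\Omega\ne\emptyset$;
- $A$ is pseudo-monotone and uniformly continuous, with $\|Ax\|\le M$ on $C$;
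- for the accuracy $\varepsilon\in(0,1)$, we know $h\in(0,\varepsilon]$ such that $\|x-y\|\le h$ implies $\|Ax-Ay\|\le\varepsilon/2$.

Put $\rho=\varepsilon h/(8LM)$. The cut for the VIP in the next lemma is a fixed-step form of those in [4–6]; compare also [11].

**Lemma 8.** *Let $z\in F_\rho+2\rho\mathbb B$ and $x=P_Cz$. Then $\|x-z\|\le3\rho$. If $\operatorname{res}(x)>\varepsilon$, a bounded number of evaluations of each mapping yields $e\ne0$ with $\langle e,p-x\rangle\le-4\rho\|e\|$ for all $p\in\Omega$.*

**Proof.** The first claim follows from $F_\rho\subset C+\rho\mathbb B$. Since $Tx=Tz\in C$, we also have $\|x-Tx\|\le\|z-Tz\|\le5L\rho\le\varepsilon$.

If $\|x-T_ix\|>\varepsilon$ for some $i\ge1$, take $e=x-T_ix$. The inequality $\|T_ix-p\|\le\|x-p\|$ gives $\langle e,p-x\rangle\le-\|e\|^2/2\le-4\rho\|e\|$.

Otherwise, $r=x-P_C(x-Ax)$ has norm greater than $\varepsilon$. Take $v=x-hr/\|r\|\in C$ and $e=Av$. Fact (a) gives $\langle e,r\rangle\ge\varepsilon\|r\|/2$, so $e\ne0$. By fact (b),
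$$\langle e,p-x\rangle\le\langle e,v-x\rangle\le-h\varepsilon/2\le-4\rho\|e\|.\qquad\square$$

Let $K_1\ge3$ be admissible in Lemmas 6 and 7. Put $J=\lceil K_2\log\frac1\rho\rceil$, where $K_2=K_2(d)$ is chosen in the proof of Theorem 2. For $0\le j\le J$, define
$$\xi=\frac\rho{(K_1+1)J},\qquad r_j=\rho\Big(1+\frac jJ\Big),\qquad\delta_j=\Big(\frac\xi{K_1^2}\Big)^{J-j}\exp\big(-K_1\Lambda(\xi^4/K_1)\big),\qquad\Phi_j=F_{\delta_j}+r_j\mathbb B.$$
By Lemma 7, for $j<J$,
$$\operatorname{conv}\Phi_j\subset F_{\delta_{j+1}/K_1}+(r_j+\xi)\mathbb B\subset\Phi_{j+1}\subset F_\rho+2\rho\mathbb B.\tag{15}$$

*Test $j$* at a point $w$ is the following procedure. Take a $\xi$-net of $\mathbb B(w,r_j+\xi)$ consisting of $O(J^d)$ points of that ball. Compute $\operatorname{Loc}(c,\xi,\delta_{j+1}/K_1)$ at each net point $c$, and accept $w$ if some output lies in $F_{\delta_{j+1}}$. Every output is within $r_j+\xi+K_1\xi=r_{j+1}$ of $w$. Hence (15) and Lemma 6 give
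$$w\in\operatorname{conv}\Phi_j\ \Longrightarrow\ \text{Test }j\text{ accepts }w\ \Longrightarrow\ w\in\Phi_{j+1}.\tag{16}$$

The main algorithm keeps an outer convex set $P$ and an inner ellipsoid $D$. Using an inner body to draw conclusions from membership answers is a classical idea in convex optimization [18].

---

**Algorithm 2.**

**Initialization:** Put $R=2^{d+2}$, $P=[-2,2]^d$, $y_0=\operatorname{Loc}(0,\sqrt d,\delta_0/K_1)$, $D=\mathbb B(y_0,\rho)$ and $\mathcal X=\emptyset$.

**Iterative Steps:** For $j=0,\dots,J-1$, write $D=z+E$ with $E$ centred at $0$.

*Step 1.* Choose a set $Z\subset\partial(z+RE)$, of cardinality depending only on $d$, such that $Z+\frac12E$ covers $\partial(z+RE)$. Apply Test $j$ to each point of $Z\cap P$.

*Step 2 (growth).* If some $w$ is accepted, replace $D$ by an ellipsoid of twice its volume contained in $\operatorname{conv}(D\cup\{w\})$, and start the next round.

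*Step 3 (cut).* Otherwise, put $x=P_Cz$. If $\operatorname{res}(x)>\varepsilon$, take $e$ from Lemma 8. If not, add $x$ to $\mathcal X$ and take $e=x-f(x)$, or any $e\ne0$ if $x=f(x)$. Put $W=\{y:\langle e,y-z\rangle\le0\}$. Replace $P$ by $P\cap(z+2RE)\cap W$, and $D$ by a translate of $\frac12E$ contained in $D\cap W$.

**Output:** A point $x_\varepsilon$ minimizing $\max_{y\in\mathcal X}\langle x-f(x),x-y\rangle$ over $x\in\mathcal X$.

---

**Theorem 2.** *Assume (D) and the hypotheses stated before Lemma 8. For small $\varepsilon$, Algorithm 2 returns $x_\varepsilon\in C$ with $\operatorname{res}(x_\varepsilon)\le\varepsilon$. With $K=K(d,\psi)$, it evaluates $T$ and $P_C$ at most $K\Lambda(\rho^5)^{3d+1}$ times, and each of $A,T_1,\dots,T_N,f$ at most $K\log\frac1\rho$ times. Moreover, $x_\varepsilon\to u^*=P_\Omega f(u^*)$ as $\varepsilon\to0$.*

**Proof.** **Step 1.** The steps are well defined, and $D\subset P\cap\operatorname{conv}\Phi_j$ at the start of round $j$.

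For the growth step, use affine coordinates in which $D=\mathbb B$ and $w=(R,0,\dots,0)$. The convex hull contains a cylinder of length $R/2$ and radius $1/2$. The ellipsoid inscribed in it has volume $(R/4)2^{1-d}\operatorname{vol}D=2\operatorname{vol}D$.

Lemma 6 gives $y_0\in F_{\delta_0}$, so the inclusion holds for $j=0$. Growth preserves it by (16), and a cut clearly preserves it. By (15), Lemma 8 applies at every centre $z$.

**Step 2.** If $\mathbb B(u^*,\rho)\subset P$ and no point is accepted, then $\mathbb B(u^*,\rho)\subset z+2RE$.

Suppose that $q\in\mathbb B(u^*,\rho)$ lies outside $z+2RE$. Then $w_0=z+t(q-z)$ lies on $\partial(z+RE)$ for some $t\in(0,\frac12)$. As $q\in P\cap\Phi_j$,
$$w_0+\tfrac12E\subset tq+(1-t)D\subset P\cap\operatorname{conv}\Phi_j.$$
The set on the left contains a point of $Z$. By (16), that point is accepted, a contradiction.

**Step 3.** There is $\bar x\in\mathcal X$ such that, with $V=I-f$,
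$$\langle V\bar x,\bar x-u^*\rangle\le4\rho\|V\bar x\|.\tag{17}$$

In a cut, the set $P\cap(z+2RE)$ contains $D$ and has volume at most $(2R)^d\operatorname{vol}D$. The half-space $W$ removes half of $D$. So each cut multiplies $\operatorname{vol}P$ by at most $1-\frac12(2R)^{-d}$. If $\mathbb B(u^*,\rho)\subset P$ after $k$ cuts and $g$ growth steps, then
$$\rho^d\operatorname{vol}\mathbb B\le4^d\big(1-\tfrac12(2R)^{-d}\big)^k,\qquad\operatorname{vol}D=2^{g-dk}\rho^d\operatorname{vol}\mathbb B\le4^d.$$
For a sufficiently large $K_2(d)$, these inequalities force $g+k<J$.

Hence there is a first round in which part of $\mathbb B(u^*,\rho)$ leaves $P$. By Step 2, this part is removed by $W$. Since $\|x-z\|\le3\rho$, it follows that $\langle e,u^*-x\rangle>-4\rho\|e\|$. Thus $e$ did not come from Lemma 8. The point $\bar x=x$ was therefore added to $\mathcal X$, and it satisfies (17). In particular, the output exists and has residual at most $\varepsilon$.

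**Step 4.** We count evaluations. For small $\varepsilon$ we have $\xi^4/K_1\ge\rho^5$, and so
$$\log(K_1/\delta_0)=O\big(\Lambda(\rho^5)+\log^2\tfrac1\rho\big)=O(\Lambda(\rho^5)^2).$$
There are $O(J^{d+1})$ calls of $\operatorname{Loc}$, and $J=O(\Lambda(\rho^5))$. Lemma 6 gives the bound for $T$ and $P_C$. Each of the other mappings is evaluated a bounded number of times per round.

**Step 5.** We prove convergence. By compactness and continuity, $\max_{y\in\mathcal X}\operatorname{dist}(y,\Omega)\to0$ as $\varepsilon\to0$. Fact (c) then gives $\langle Vu^*,u^*-y\rangle\le o(1)$, uniformly in $y\in\mathcal X$. Since $V$ is $(1-\varrho)$-strongly monotone,
$$(1-\varrho)\|y-u^*\|^2\le\langle Vy,y-u^*\rangle+o(1)\qquad\forall y\in\mathcal X.\tag{18}$$
By (17) and (18), $\bar x\to u^*$. Hence $\max_{y\in\mathcal X}\langle V\bar x,\bar x-y\rangle\le o(1)$. The choice of $x_\varepsilon$ gives $\langle Vx_\varepsilon,x_\varepsilon-\bar x\rangle\le o(1)$, and (18) yields $x_\varepsilon\to u^*$. □

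We now drop (D). In the next construction, the direction of the solution is visible only near a hidden curve. A device of this kind was used for Tarski fixed points in [19].

**Theorem 3.** *Let $d\ge2$, and let $\{\psi_n\}$ be any nonincreasing null sequence. There is an absolute constant $c>0$ such that, for small $\varepsilon$,*
$$\operatorname{Comp}^{\rm ran}(\varepsilon)\ge c\min\{\Lambda(4\sqrt\varepsilon),\varepsilon^{-1/2}\}.$$
*This holds even if $C$ and $A$ are known, $A$ is affine and monotone, and $T_1=\dots=T_N=I$.*

**Proof.** Put $\sigma=\sqrt\varepsilon$ and $n_0=n_\psi(4\sigma)$. We work in a coordinate plane. By averaging, it suffices to consider a deterministic method on a random instance. We count its output as a last query, and let $q$ bound the number of queries.

**Case 1.** $n_0\ge\varepsilon^{-4}$. Take $C=[0,1]^2$ and $A(s,t)=(0,t-4\varepsilon)$. The residual of the VIP is $|t-4\varepsilon|$. Put $m=\lfloor\sqrt{n_0}\rfloor$ and $\delta=2/(\sigma n_0)$, so that $\varepsilon/m>2\delta$. Choose $s_0\in[0,1]$ and $t_0\in\{\varepsilon i/m:1\le i\le m\}$ uniformly and independently.

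Define a semiflow $(\Sigma_r)_{r\ge0}$ on the strip $[0,1]\times[0,\varepsilon]$. First $t$ moves to $t_0$ at speed $\delta$. After it has arrived, $s$ moves to $s_0$ at speed $\sigma\delta$. The second coordinate of $\Sigma_r(s,t)$ is a $1$-Lipschitz function of $t$. The first is $1$-Lipschitz in $s$ and $\sigma$-Lipschitz in $t$. Thus $\Sigma_r$ is $(1+\sigma)$-Lipschitz. It is constant for $r\ge n_0$, since $\varepsilon/\delta+1/(\sigma\delta)\le n_0$.

Let $\Pi$ be the projection onto the strip, and put
$$g(s)=\max\{0,4\varepsilon-t_0-\sigma|s-s_0|\},\qquad\Gamma(s,t)=(s,t-g(s)),\qquad T=\Gamma^{-1}\Sigma_1\Pi\Gamma.$$
Then $T(C)\subset[0,1]\times[0,5\varepsilon]\subset C$ and $T^n=\Gamma^{-1}\Sigma_n\Pi\Gamma$. For $n<n_0$,
$$\operatorname{Lip}(T^n)\le(1+\sigma)^3\le1+4\sigma<1+\psi_n.$$
For $n\ge n_0$, the mapping $T^n$ is constant. So (1) holds, and $\Omega=\{(s_0,4\varepsilon)\}$.

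For a query $(s,t)$, put $\bar t=\min\{t,\varepsilon\}$. Call it a *hit* if $|s-s_0|\le4\sigma$ or $|\bar t-t_0|\le\delta$. Any other query receives the answer
$$\big(s,\ \bar t+\delta\operatorname{sign}(t_0-\bar t)\big).\tag{19}$$
Such a query has residual greater than $\varepsilon$. Indeed, $|t-4\varepsilon|\le\varepsilon$ forces $t\ge3\varepsilon$, while the second coordinate of (19) is at most $\varepsilon$.

Run the method with the answers (19) at all queries, with $\operatorname{sign}0=1$, continuing arbitrarily after impossible answers. This run agrees with the true run up to the first hit. Its possible queries form a binary tree with fewer than $2^q$ nodes, and each node has $|\bar t-t_0|\le\delta$ for at most one value of $t_0$. The run is also independent of $s_0$. The probability of a hit is therefore at most $2^q/m+8q\sigma$. Success with probability $1/2$ requires
$$q\ge\min\{\log_2m-2,\ 1/(32\sigma)\}.$$
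Since $n_0\ge\varepsilon^{-4}$, the number $\log m$ is at least a constant times $\Lambda(4\sigma)$.

**Case 2.** $n_0<\varepsilon^{-4}$. Now $\Lambda(4\sigma)\le5\log\frac1\varepsilon$. Take $C=[0,1]$ and $A=0$, and choose $t_0$ uniformly from $\{i/m:1\le i\le m\}$, where $m=\lfloor1/(5\varepsilon)\rfloor$. Let $T$ move $t$ towards $t_0$ by $\min\{2\varepsilon,|t-t_0|\}$. This mapping is nonexpansive. The same tree argument bounds the success probability by $2^q/m$, so $q\ge\log_2m-1$. □

**Theorem 4.** *Fix $d\ge2$, $N\ge0$, $M\ge1$, $\nu\in(0,1]$ and any nonincreasing null sequence $\{\psi_n\}$. For the instances described in Section 1, as $\varepsilon\to0$:*

*(i) $\operatorname{Comp}(\varepsilon)\le(\log\frac1\varepsilon)^{O(1)}$ if and only if there is $c>0$ with $\psi_n\le\exp(-(\log n)^c)$ for all large $n$;*

*(ii) $\operatorname{Comp}(\varepsilon)\le\varepsilon^{-o(1)}$ if and only if $\psi_n=O((\log n)^{-a})$ for every $a>0$.*

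*The same equivalences hold for $\operatorname{Comp}^{\rm ran}$. Under (D), the bounds (3) hold for small $\varepsilon$.*

**Proof.** Under (D), apply Theorem 2 with $f\equiv P_C0$ and $h=(\varepsilon/(2M))^{1/\nu}$. Then $\rho^5\ge\varepsilon^{11/\nu}$ for small $\varepsilon$. With Theorem 3, this proves (3).

We have $n_\psi(t)\le n$ exactly when $\psi_n\le t$. So the decay condition in (i) is equivalent to $\Lambda(t)\le(\log\frac1t)^{O(1)}$, and that in (ii) to $\Lambda(t)\le t^{-o(1)}$. Each condition implies (D), so sufficiency follows from (3).

Conversely, suppose that $\operatorname{Comp}^{\rm ran}$ obeys one of the two bounds. The minimum in Theorem 3 must then equal $\Lambda(4\sqrt\varepsilon)$ for all small $\varepsilon$. Hence $\Lambda$ obeys the corresponding bound. □

For $T$ alone, the transition occurs at a much slower decay rate. The proof of (ii) below combines logarithmic spiral mappings [20] with the ball-growth construction of Jerrard [21] and Sandier [22].

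**Theorem 5.** *Fix $d\ge2$ and $\{\psi_n\}$. Consider finding $x\in C\subset[-1,1]^d$ with $\|x-Tx\|\le\varepsilon$, where $T$ satisfies (1).*

*(i) Under (D), $O(\log^d\frac1\varepsilon)$ evaluations suffice.*

*(ii) If $\psi_n\ge60/\log n$ for all large $n$, then for small $\varepsilon$ every deterministic method needs at least $\lfloor\varepsilon^{-1/7}\rfloor$ evaluations in the worst case.*

**Proof.** For (i), $T$ has a fixed point by Brouwer's theorem. By Lemma 6, the point $P_C\operatorname{Loc}(0,\sqrt d,\varepsilon/K_1)$ is a solution.

For (ii), let $C=[-1,1]^2\subset\mathbb C$, $q=\lfloor\varepsilon^{-1/7}\rfloor$ and $\kappa=2\varepsilon$. Suppose that a method always succeeds with at most $q$ queries, its output included. All implied constants below are absolute.

**Step 1.** We choose the answers. Let $Q=[-\frac14,\frac14]^2$. Fix a Lipschitz function $\chi:\mathbb C\to[0,1]$ equal to $1$ for $|x|\le\frac12$ and to $0$ for $|x|\ge\frac34$. For $\phi$ as in Lemma 2, put
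$$w(x)=\chi(x)\phi(P_Qx)-x,\qquad v(x)=w(x)/|w(x)|,\qquad t=c_0/(2q).$$
If $|w(x)|\le t<\frac18$, then $|x|<\frac12$ and $|\phi(P_Qx)-P_Qx|\le t$.

Run the method for at most $q$ queries with the answers $x+\kappa v(x)$, stopping if $|w(x)|\le t$. By Lemma 2, for some $\phi$ the set $X$ of queries satisfies $|w|>t$ on $X$. Then $v$ is $O(q)$-Lipschitz on $X$, and $v(x)=-x/|x|$ when $|x|\ge\frac34$. It remains to realize these answers by a mapping satisfying (1).

By comparing areas, choose $p$ with $|p|\le q^{-2}$ and $\operatorname{dist}(p,X)\ge q^{-3}$. The field $u(y)=(p-y)/|p-y|$ is $O(q^3)$-Lipschitz on $\{|y-p|\ge q^{-3}/2\}$.

**Step 2.** We rotate $v$ close to $u$ near $X$. Start with the discs $\mathbb B(x,\kappa)$, $x\in X$. Whenever two discs meet, replace them by a disc that contains both and whose radius is the sum of their radii. While all discs are disjoint, dilate them about their centres at unit logarithmic speed. Stop at time $\ell=\frac18\log\frac1\varepsilon$, after any remaining mergers. The final discs are disjoint and have total radius at most $q\kappa e^\ell\le q^{-5}$.

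In each final disc contained in $\mathbb B$, choose $x_0\in X$ and $\alpha\in[-\pi,\pi]$ with $e^{\mathrm i\alpha}v(x_0)=u(x_0)$. For the other final discs, put $\alpha=0$. To each annulus $r_1<|y-c|<r_2$ swept during a dilation, attach the twist
$$y\mapsto c+(y-c)\exp\Big(\frac{\mathrm i\alpha}\ell\log\frac{r_2}{\max\{r_1,|y-c|\}}\Big)\qquad(|y-c|\le r_2),$$
extended by the identity. Here $\alpha$ belongs to the final disc containing the annulus. Let $\Gamma$ be the composition of these twists, the earliest applied first.

Each twist preserves its disc, is a rotation on its hole, and is $(1+\pi/\ell)$-bi-Lipschitz. Once a point lies in one of the current discs, its image lies in a hole at every later stage. At almost every point, therefore, at most one factor of $\Gamma$ is not a local isometry. So $\Gamma$ is $(1+\pi/\ell)$-bi-Lipschitz. It preserves $C$ and each final disc. On $\mathbb B(x,\kappa)$, $x\in X$, it is a rigid motion with rotation angle $\alpha$, because the surrounding annuli have total logarithmic width $\ell$.

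**Step 3.** We correct the remaining error. For $x\in X$, put
$$b(\Gamma x)=\kappa\big(e^{\mathrm i\alpha}v(x)-u(\Gamma x)\big),$$
and put $b=0$ at all points at distance at least $\kappa$ from $\Gamma(X)$. The choices above give $|b|=O(\kappa q^{-2})$. On the part of $\Gamma(X)$ in one final disc, $b$ is $O(\kappa q^3)$-Lipschitz. Points of $\Gamma(X)$ in different final discs are at least $2\kappa$ apart. Hence $b$ is $O(q^{-2})$-Lipschitz. By Kirszbraun's theorem and a radial truncation, it extends to the plane with both bounds.

Let $S$ move each $y$ towards $p$ by $\min\{\kappa,|y-p|\}$. This mapping is nonexpansive. Put $\widetilde S=S+b$. Where $b(y)\neq0$, the point $\widetilde Sy$ is a convex combination of $y$ and $p+|y-p|b(y)/\kappa$. It follows that $\widetilde S(C)\subset C$. Moreover,
$$|\widetilde Sy-p|\le\max\{0,|y-p|-\kappa/2\}.$$
Thus an orbit visits each disc $\mathbb B(\Gamma x,\kappa)$ at most five times. Every power of $\widetilde S$ is therefore locally, and hence globally, Lipschitz with constant $(1+O(q^{-2}))^{5q}=1+O(1/q)$. For $n\ge2/\varepsilon$, the power $\widetilde S^n$ is constant on $C$.

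Put $T=\Gamma^{-1}\widetilde S\Gamma$. For $n<2/\varepsilon$ and small $\varepsilon$,
$$\operatorname{Lip}(T^n)\le(1+\pi/\ell)^2(1+O(1/q))\le1+\frac{51}{\log(1/\varepsilon)}\le1+\psi_n.$$
So $T$ satisfies (1). For $x\in X$,
$$\widetilde S\Gamma x=\Gamma x+\kappa e^{\mathrm i\alpha}v(x)=\Gamma(x+\kappa v(x)).$$
Hence $T$ gives exactly the answers of Step 1. The output has residual $2\varepsilon$, a contradiction. □

**Remark 1.** These results compare with earlier work as follows.

(i) The convergence theorems of [6] give no rate. In fixed dimension, for bounded $C$ and under (D), Theorem 2 reaches the same limit $u^*$ with an explicit bound on the work. It does not need the hypothesis $T^nu_n-T^{n+1}u_n\to0$.

(ii) Theorem 4 shows exactly how far the polylogarithmic bounds of [9–11] persist when an asymptotically nonexpansive constraint is added.

(iii) The mappings in Theorems 3 and 5(ii) have eventually constant powers. Assuming asymptotic regularity, as in [6], therefore does not remove the lower bounds.

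(iv) The complexity bounds concern the residual, not the distance to $\Omega$. Their constants grow rapidly with $d$, and the exponent $3d+1$ is not claimed to be optimal. For $T$ alone, Theorem 5 leaves open the rates $(\log n)^{-a}$ with $1\le a\le2$, and its lower bound does not cover randomized methods.

## 4. Applications

**Summable constants.** Suppose that (1) holds with $\Sigma=\sum\psi_n<\infty$, without monotonicity of $\{\psi_n\}$. For $1\le i<n$, we have $\operatorname{Lip}(T^n)\le\exp(\psi_i+\psi_{n-i})$. Averaging the exponent over $i$ gives $\operatorname{Lip}(T^n)\le\exp(2\Sigma/(n-1))$. We may thus take $\psi_n=O(1/n)$, and then $\Lambda(t)=O(\log\frac1t)$. The same bound on $\Lambda$ holds whenever the condition $\psi_n/\alpha_n\to0$ of [6] is met with $\alpha_n=O(n^{-a})$, $a>0$.

For the instances of Section 1, run Algorithm 2 successively with $\varepsilon=2^{-2^k}$. Let $x^{(n)}$ be the last output available after $n$ evaluations. By Theorem 2, for some $c>0$ and all large $n$,
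$$x^{(n)}\to u^*,\qquad\operatorname{res}(x^{(n)})\le\exp\big(-c\,n^{1/(3d+1)}\big).$$

**Several asymptotically nonexpansive mappings.** Both equivalences of Theorem 4 remain true if all of $T_0,\dots,T_N$ are only assumed to satisfy (1). The lower bound is unchanged. For the upper bound, work on $C^{N+1}$ with the following three mappings:

- the product $T_0\times\dots\times T_N$, which satisfies (1);
- the nonexpansive mapping that replaces every component by the mean of the components;
- the pseudo-monotone mapping $(x_0,\dots,x_N)\mapsto(Ax_0,0,\dots,0)$.

This is an instance in dimension $d(N+1)$. If a point has residual at most $\varepsilon$ for it, then its component $x_0$ has residual at most $(3+2L)\varepsilon$ for the original problem.

**Particular decay rates.** Table 1 follows from (3) and Theorems 3 and 5. Its polynomial upper bounds come from testing the projections onto $C$ of a grid whose mesh is a small multiple of $\varepsilon^{1/\nu}$.

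**Table 1.** Deterministic complexity in fixed dimension $d\ge2$. The last column also holds for randomized methods.

| $\psi_n$ for large $n$ | $T$ alone | VIP and CFPP together |
|---|---|---|
| $n^{-a}$, $a>0$ | $O(\log^d\frac1\varepsilon)$ | $O(\log^{3d+1}\frac1\varepsilon)$ |
| $\exp(-(\log\log n)^2)$ | $O(\log^d\frac1\varepsilon)$ | $\exp\big(\Theta(\sqrt{\log(1/\varepsilon)})\big)$ |
| $(\log n)^{-a}$, $a>2$ | $O(\log^d\frac1\varepsilon)$ | $\varepsilon^{-\Theta(1)}$ |
| $(\log n)^{-a}$, $0<a<1$ | $\varepsilon^{-\Theta(1)}$ | $\varepsilon^{-\Theta(1)}$ |

In the third row, adding one known affine monotone variational inequality turns a polylogarithmic problem into one that needs a power of $1/\varepsilon$ evaluations.
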